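# From Adaptive Discriminant Analysis Back to Thresholding: Two Classes with Independent Components in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive discriminant analysis (ADA) classifies a signal from a few linear features, each chosen in view of the previous ones. It was proposed as a counterpart of nonlinear approximation and analyzed for Gaussian classes. We study it for two known, equiprobable classes whose components are independent in a common basis. Each component is the sum of a unit Gaussian noise and an arbitrary variable with bounded $p$th moment, $p>2$. We show that the power of all adaptive strategies is governed by a thresholding problem, in which observing one component above the level $t$ costs $t^{-2}$ measurements. Let $D(m)$ be the largest total squared Hellinger distance that a budget $m$ can buy in this way, plus a term for the class means. No strategy with $m$ measurements beats random guessing by more than $C\sqrt{D(m)}$, and a strategy with $Cm$ measurements has error at most $\frac12e^{-cD(m)}+e^{-m}$. The constants depend only on the moment assumption. For sufficiently many identically distributed components with equal class means, this gives the optimal number of measurements for any fixed error rate, up to a constant factor. For equal class means, we also prove that order $m^{p/(p-2)}$ fixed features match $m$ adaptive ones to within any fixed additive error, and that this exponent is sharp.**

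***Index Terms*—Adaptive measurements, discriminant analysis, Hellinger distance, independent components, nonlinear approximation, sequential testing, thresholding.**

## I. Introduction

Nonlinear approximation owes its success to a simple rule: keep the large coefficients of a signal, wherever they are [2], [3]. Gribonval [1] asked whether classification could profit in the same way from projections that depend on the signal, and called for a theory of adaptive discriminant analysis (ADA). He described the greedy strategy for two Gaussian classes with a common mean or a common covariance, and left open what happens with non-Gaussian data.

The non-Gaussian case is the real test of the analogy, because thresholding is most effective on signals with rare, large coefficients. It also brings a new difficulty. An approximation scheme sees all coefficients before it selects some, whereas a classifier with a measurement budget must pay to find the large ones. It might do better to spend its budget on combinations of many small ones.

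We settle this question, up to constants, for two known classes with independent components, each having a unit Gaussian part and a bounded moment of order $p>2$. The component laws are otherwise arbitrary and may all differ. There are three results.

1. A thresholding functional $D(m)$ determines, up to constants, when adaptive linear measurements begin to classify better than chance (Theorem 1).
2. With equal class means, $m$ adaptive features are worth at most order $m^{p/(p-2)}$ fixed ones, up to a fixed additive error, and sometimes that many (Theorem 2).
3. Both rest on a dimension-free bound for the part of an additive function of the components that adaptive measurements can explain (Theorem 3).

The lower bounds hold for all strategies, greedy or not. They concern fixed error rates and do not determine how fast the error tends to zero.

Section II reviews earlier work, and Section III defines the strategies. The theorems are stated in Section IV, and the classifier is described in Section V. The proofs are collected in the Appendix.

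## II. From Sparse Approximation to Sparse Classes

### A. Thresholding and Independent Components

Hard thresholding keeps the coefficients whose modulus exceeds a given level. Its approximation rates are described by weak-type norms, which weigh the number of coefficients above each level against a power of that level [2]. A weak-type quantity will play the same role in Corollary 1.

A standard statistical model of a sparse coefficient is a mixture of a narrow Gaussian and a rare, wide one [4]. Independent coefficients of this kind fall within our setting, as do heavy-tailed coefficients observed in white noise, provided that the moment bound holds.

### B. Earlier Work on Linear Measurements

*1) Gaussian classes:* Fixed projections for Gaussian classification are studied, for instance, in [5] and [6]. Adaptive designs for Gaussian classes and mixtures appear in [1], [7] and [8]. These works do not characterize the best adaptive strategy for general component laws.

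*2) Sparse recovery and detection:* Adaptivity reduces the cost of locating large coefficients [9], and its limits for recovery and detection are studied in [10]–[12]. These works contain the principle that a coefficient of size $t$ can be noticed in a sum of about $t^2$ noisy coordinates. A polynomial gap between adaptive and nonadaptive randomized approximation is proved in [13]. Our problem differs in that both classes may have large coefficients, and the evidence may be spread over all amplitudes and arbitrarily many coordinates.

*3) Decision trees:* O'Donnell and Servedio [16] bounded the correlation between a sum of random signs and a decision tree of depth $m$ by $\sqrt m$. Blais, Tan, and Wan [17] extended this, up to a constant, to parity decision trees. Their inequality is the closest relative of Theorem 3 that we know. We borrow two of their ideas: examining coordinates in pairs, and refining a strategy by a few extra queries.

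## III. From Fixed to Adaptive Features

### A. Strategies

The class $Y$ is uniform on $\{0,1\}$, and a single signal $X\in\mathbb R^N$ is to be classified. A *strategy with $m$ measurements* observes the exact values
$$\langle X,g_1\rangle,\ \dots,\ \langle X,g_m\rangle ,$$
where $g_k\in\mathbb R^N$ is a measurable function of the earlier values and of an independent random seed. The values and the seed form the *transcript* $T$, on which the decision is based.

We write $e_{\rm ad}(m)$ for the infimum of the error probability over these strategies. We write $e_{\rm fix}(m)$ for the infimum when the $g_k$ do not depend on $X$, as in linear discriminant analysis (LDA). The decision rule is unrestricted in both cases. As in [1], the class laws are known.

### B. The Price of a Threshold

A sum of about $t^2$ coordinates with random signs has typical size $t$. One measurement can therefore watch about $t^2$ coordinates for a value of modulus at least $t$. If such values are rare, locating and reading them adds little to the average cost.

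This suggests charging $t^{-2}$ for observing a coordinate through a threshold $t$. Theorem 1 shows that this price can be achieved and, apart from the contribution of the class means, cannot be undercut by more than a constant.

## IV. Adaptive Features for Two Classes with Independent Components

### A. Notations

Fix $p>2$ and $\kappa\ge1$. **Throughout the paper** we assume that, under each class,
$$X_i=S_i+Z_i,\qquad Z_i\sim\mathcal N(0,1),\qquad \mathbb E|S_i|^p\le\kappa^p, \tag{1}$$
where all the variables $S_i,Z_i$ are independent. A known invertible linear mixing of the components changes nothing, since all linear features are allowed. The letters $c,C$ denote positive constants that depend only on $p$ and $\kappa$ and may change from line to line.

Let $f_{y,i}$ be the density of $X_i$ under class $y$, and let $\delta\in\mathbb R^N$ be the difference of the class means. For a real number $x$, put $\bar x:=\max(1,|x|)$.

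*Definition 1:* For $t\in[1,\infty]$, the discriminant content of component $i$ above level $t$ is
$$h_i(t):=\int_{\bar x\ge t}\Big(\sqrt{f_{1,i}(x)}-\sqrt{f_{0,i}(x)}\Big)^2dx .$$
For an integer $m\ge1$, set
$$K(m):=\sup\Big\{\sum_i h_i(t_i):\ t_i\in[1,\infty],\ \sum_i t_i^{-2}\le m\Big\},$$
$$D(m):=K(m)+\min(m,\|\delta\|^2).$$

The choice $t_i=1$ reads component $i$ completely, and $t_i=\infty$ ignores it. By Markov's inequality,
$$h_i(t)\le Ct^{-p}. \tag{2}$$

### B. General Case

**Theorem 1:** Under (1), for all $N$ and $m\ge1$,

a) $e_{\rm ad}(m)\ge\frac12-C\sqrt{D(m)}$;

b) $e_{\rm ad}(Cm)\le\frac12e^{-cD(m)}+e^{-m}$.

Thus classification with $m$ measurements is impossible when $D(m)$ is small, and reliable with $Cm$ measurements when $D(m)$ is large. Although a strategy may combine all coordinates at every step, the criterion involves only the one-dimensional laws.

*Remark 1:* Some smoothness assumption is needed. If the components took finitely many values, one generic linear measurement would reveal the whole signal.

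*Example 1:* Take centered Gaussian classes whose variance ratios $\lambda_i$ lie in a fixed compact subset of $(0,\infty)$, rescaled so that (1) holds. Then $h_i(t)\le C(\lambda_i-1)^2t^{-2}$ and $h_i(1)\ge c(\lambda_i-1)^2$. Hence $D(m)$ is comparable to the sum of the $m$ largest numbers $(\lambda_i-1)^2$. Up to a constant, this value is already obtained by reading $m$ fixed eigenvectors, as LDA does.

### C. Case of Identically Distributed Components

**Corollary 1:** Assume (1), $\delta=0$, and $f_{y,i}=f_y$ for all $i$, with $f_0\ne f_1$. Let
$$\Delta:=\sup_{t\ge1}\ t^2\int_{\bar x\ge t}\big(\sqrt{f_1}-\sqrt{f_0}\big)^2dx .$$
For $0<\varepsilon\le1/3$ and all sufficiently large $N$, the least $m$ with $e_{\rm ad}(m)\le\varepsilon$ satisfies
$$\frac c\Delta\le m\le\frac{C\log(1/\varepsilon)}{\Delta}.$$

In this case one threshold, common to all the components used, is optimal up to a constant factor at each fixed error rate.

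### D. Comparison with Fixed Features

**Theorem 2:**

a) Assume (1) and $\delta=0$, and let $0<\varepsilon\le1/2$. If
$$M\ge C\log(1/\varepsilon)\,(m/\varepsilon^2)^{p/(p-2)},$$
then $e_{\rm fix}(M)\le e_{\rm ad}(m)+\varepsilon$. The fixed features can be taken to be coordinates.

b) Let $\kappa\ge2$. For every sufficiently large $m$, there are two classes satisfying (1) and $\delta=0$ for which $e_{\rm ad}(m)\le0.01$, while $e_{\rm fix}(M)\ge0.49$ for all $M\le c\,m^{p/(p-2)}$.

With bounded fourth moments, for instance, the largest possible gain is quadratic. The following classes prove part b).

*Example 2:* Let $A$ be large. Let $\xi_i$ equal $\pm1$ with probability $A^{-p}/2$ each, and $0$ otherwise. Put $S_i=A\xi_i$ under class 0 and $S_i=(A+1)\xi_i$ under class 1. The classes differ only in the precise height of their large coefficients. Finding these coefficients and then reading them takes order $A^{p-2}$ measurements. Fixed features need order $A^p$.

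### E. Additive Functions of the Components

The score of a product distribution is a sum of functions of single coordinates. The next theorem therefore bounds the Fisher information of any transcript.

**Theorem 3:** Let $X$ have a single law of the form (1). Let the $\varphi_i(X_i)$ be centered and square integrable, and put $\Phi:=\sum_i\varphi_i(X_i)$ and
$$K_\varphi:=\sup\Big\{\sum_i\mathbb E[\varphi_i(X_i)^2;\ \bar X_i\ge t_i]:\ t_i\in[1,\infty],\ \sum_it_i^{-2}\le m\Big\}.$$
The transcript of every strategy with $m$ measurements satisfies
$$\mathbb E\big(\mathbb E[\Phi\mid T]\big)^2\le C\Big(K_\varphi+\sum_i\big(\mathbb E[X_i\varphi_i(X_i)]\big)^2\Big). \tag{3}$$

## V. A Thresholding Classifier

We now describe the strategy that achieves the term $K(m)$ in Theorem 1-b). It combines random signed sums, as in [14], with early abandonment of unpromising coordinates, as in [15]. We count measurements only and make no claim about computing time.

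Let $\sigma^2:=1+\kappa^2$, so that $\mathbb EX_i^2\le\sigma^2$. For $t\ge20\sigma$, a *group at level $t$* is a set $I$ of at most $t^2/(200\sigma^2)$ indices.

### A. Searching a Group

Put $r_t:=\lceil100\log t\rceil$.

*Step 1)* For $r=1,\dots,r_t$, draw independent random signs $\epsilon_{rj}$ and observe $y_r=\sum_{j\in I}\epsilon_{rj}x_j$. Stop without an answer as soon as more than $r/8$ of $y_1,\dots,y_r$ have modulus less than $t/2$.

*Step 2)* If the search has not stopped, return an index $j\in I$ that maximizes $|\sum_r\epsilon_{rj}\operatorname{sign}y_r|$.

### B. Calibrating the Search

The chance of finding a large coefficient depends on the class through the other coordinates. This dependence could cancel the evidence carried by the coefficient. To prevent this, we toss and record a fair coin for each group.

- *Heads:* Search the group. If $i$ is returned, read $X_i$, and output $(i,X_i)$ if $|X_i|\ge t$.
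- *Tails:* Draw $(i,x)$ from the subprobability density $f_{0,i}(x)\mathbf 1\{i\in I,\ |x|\ge t\}$, whose mass is at most $1/200$. If a pair is drawn, search the group with $X_i$ replaced by $x$. This is done by measuring the other coordinates and adding $\pm x$. Output $(i,x)$ if $i$ is returned.

In all other cases the output is empty.

### C. The Classifier

Choose thresholds with $\sum_it_i^{-2}\le m$ and $\sum_ih_i(t_i)\ge K(m)/2$, and round them down to powers of 2. Let $C_1$ be a large constant.

*Step 1)* Ignore the indices with $t_i>2^{C_1m}$, and read those with $t_i<20\sigma$.

*Step 2)* At each remaining level $t$, divide the indices with $t_i=t$ into as few groups as possible. Apply the calibrated search to each group.

*Step 3)* Decide by the likelihood ratio of the outputs. If the budget of $Cm$ measurements runs out first, guess.

## VI. Conclusion

For two classes with independent components satisfying (1), the analogy proposed in [1] holds quantitatively. Up to constants, and apart from the class means, adaptive features begin to discriminate exactly when thresholding within the same budget does. The gain over fixed features can be polynomial, and for equal means its worst-case exponent is $p/(p-2)$.

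Several questions remain. We do not know whether the factor $\log(1/\varepsilon)$ in Corollary 1 is always necessary. We have not optimized the dependence on $\kappa$, which matters when the noise is weak. The case of dependent components, such as wavelet coefficients linked across scales, is not covered.

## Appendix

## VII. Proof of Theorems 1 and 2

This section uses Theorem 3, which is proved independently in Sections VIII–X. Write $H^2=\int(\sqrt f-\sqrt g)^2$ for the squared Hellinger distance between the two class laws of an observation. For observations that are independent given the class, the likelihood ratio test has error at most
$$\tfrac12\prod_k(1-H_k^2/2)\le\tfrac12\exp\Big(-\tfrac12\sum_kH_k^2\Big). \tag{4}$$

*Proof of Theorem 1-a):* For $0\le\theta\le\pi/2$, let the coordinates be independent with densities
$$f^\theta_i=f_{0,i}\cos^2\theta+f_{1,i}\sin^2\theta .$$
This law satisfies (1). For $0<\theta<\pi/2$, put $\varphi_i=\partial_\theta\log f_i^\theta=\sin2\theta\,(f_{1,i}-f_{0,i})/f_i^\theta$. By Cauchy–Schwarz,
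$$\big(\sqrt{f_{0,i}}+\sqrt{f_{1,i}}\big)^2\le \frac{f_i^\theta}{\sin^2\theta\cos^2\theta}.$$
Hence $\varphi_i^2f_i^\theta\le4(\sqrt{f_{1,i}}-\sqrt{f_{0,i}})^2$, and so $K_\varphi\le4K(m)$. Also $|\mathbb E_\theta X_i\varphi_i|\le|\delta_i|$.

Let $F(T)\in\{0,1\}$ be the decision. Theorem 3 gives
$$|\partial_\theta\mathbb E_\theta F|=\big|\mathbb E_\theta\big[F\,\mathbb E_\theta[\Phi\mid T]\big]\big|\le C\sqrt{K(m)+\|\delta\|^2}. \tag{5}$$
The error probability equals $\frac12-\frac12(\mathbb E_{\pi/2}F-\mathbb E_0F)$. Integrating (5) proves the claim when $\|\delta\|^2\le m$. Otherwise $D(m)\ge1$ and the claim is trivial. □

*Proof of Theorem 1-b):* We first analyze the classifier of Section V.

*1) Success of a search.* For $i\in I$ and $|x|\ge t$, let $q_y(i,x)$ be the probability that the search returns $i$ when coordinate $i$ equals $x$ and the others follow class $y$. We claim that $q_y(i,x)\ge1/4$.

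With probability at least $1/2$, we have $\sum_{j\in I\setminus\{i\}}X_j^2\le t^2/100$. Condition on such values. Call round $r$ bad if $|\sum_{j\ne i}\epsilon_{rj}X_j|>t/2$. The rounds are bad independently, each with probability at most $1/25$. Apply Doob's inequality to the reversed martingale of running averages. With probability at least $1-8/25$, at most $r/8$ of the first $r$ rounds are bad, for every $r$.

On this event the search does not stop. In a good round, $\operatorname{sign}y_r=\epsilon_{ri}\operatorname{sign}x$. The score of $i$ in Step 2 is therefore at least $3r_t/4$, and that of $j\ne i$ is at most $|\sum_r\epsilon_{rj}\epsilon_{ri}|+r_t/4$. By Hoeffding's inequality, the latter scores are all below $r_t/2$, except with probability $2t^2e^{-r_t/32}\le1/10$. Thus $q_y\ge\frac12(1-\frac8{25}-\frac1{10})\ge\frac14$.

*2) Information in a group.* Under class $y$, the output has density $f_{y,i}(x)q_y(i,x)$ at $(i,x)$ on heads, and $f_{0,i}(x)q_y(i,x)$ on tails. Omitting arguments,
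$$\sqrt{q_1}\big(\sqrt{f_1}-\sqrt{f_0}\big)=\big(\sqrt{f_1q_1}-\sqrt{f_0q_0}\big)-\big(\sqrt{f_0q_1}-\sqrt{f_0q_0}\big).$$
Squaring, integrating and summing over $i$ gives
$$\tfrac14\sum_{i\in I}h_i(t)\le2H^2_{\rm heads}+2H^2_{\rm tails}=4H^2_{\rm group}. \tag{6}$$

*3) Cost of a group.* The number $W$ of measurements is at most $r_t+1$. Let $p'=\min(p,4)$. The probability that $\max_{j\in I}|X_j|>t$ is at most $Ct^{2-p'}$. The sum $\sum_{j\in I}X_j^2\mathbf 1\{|X_j|\le t\}$ has mean at most $t^2/200$ and variance at most $Ct^{6-p'}$. Hence
$$\Pr\Big(\sum_{j\in I}X_j^2>t^2/100\Big)\le Ct^{2-p'}.$$
The same bound holds for the probability of drawing a pair on tails.

On heads, when $\sum_{j\in I}X_j^2\le t^2/100$, each round has $|y_r|\ge t/2$ with probability at most $1/25$. The search then survives $r$ rounds with probability at most $2^r25^{-7r/8}\le e^{-r}$. For small enough $c$, it follows that
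$$\mathbb Ee^{cW}\le C+Ct^{2-p'}e^{c(r_t+1)}\le C. \tag{7}$$

*4) All groups together.* After rounding, $\sum_it_i^{-2}\le4m$, and no $h_i(t_i)$ has decreased. At most $Cm$ coordinates are read directly. There are at most $Cm$ groups, because each of the at most $C_1m$ levels has at most one incomplete group. By (7) and independence, a budget $Cm$ with $C$ large is exceeded with probability at most $e^{-m}/2$.

By (2), the ignored indices contribute at most $Cm2^{-C_1m(p-2)}\le e^{-m}/2$ to $\sum_ih_i(t_i)$, if $C_1$ is large. Now (4) and (6) bound the error by
$$\tfrac12\exp\Big(-\frac{K(m)-e^{-m}}{64}\Big)+\tfrac12e^{-m}\le\tfrac12e^{-K(m)/64}+e^{-m}.$$

*5) The means.* Since $|\delta_i|\le2\kappa$, we can form at most $m$ disjoint sets $I$ with $0<d_I^2:=\sum_{i\in I}\delta_i^2\le1+4\kappa^2$ and $\sum_Id_I^2\ge\min(m,\|\delta\|^2)$. For each set, observe $V=\sum_{i\in I}\delta_iX_i/d_I$ and subtract its mean under class 0. The two means of $V$ differ by $d_I$, and both second moments are at most $C$. By Cauchy–Schwarz, $d_I\le CH$. So (4) gives an error of at most $\frac12e^{-c\min(m,\|\delta\|^2)}$.

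The better of the two classifiers proves the claim. □

*Proof of Corollary 1:* We have $K(m)\le m\Delta$, which gives the lower bound. By (2), $\Delta\le C$. Choose $t$ with $t^2h(t)\ge\Delta/2$, and use it on $\lfloor mt^2\rfloor$ coordinates. This shows that $K(m)\ge m\Delta/4$ when $N\ge mt^2$. Apply Theorem 1-b) with $m=\lceil C\log(1/\varepsilon)/\Delta\rceil$. □

*Proof of Theorem 2:* a) We may assume $M<N$. Let $J$ index the $M$ largest values of $h_i(1)$, and let $L=2\log(1/\varepsilon)$. If $\sum_{i\in J}h_i(1)\ge L$, reading these coordinates gives error at most $\varepsilon$ by (4).

Otherwise $h_i(1)\le L/M$ for $i\notin J$, and (2) gives
$$t^2h_i(t)\le t^2\min(L/M,\,Ct^{-p})\le C(L/M)^{1-2/p}.$$
Let class $1'$ agree with class 1 on $J$ and with class 0 elsewhere. For the pair $(1,1')$ the means agree and $K(m)\le Cm(L/M)^{1-2/p}$. By (5) and the choice of $M$, replacing class 1 by class $1'$ changes the error of any strategy with $m$ measurements by at most $\varepsilon$.

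Now read the coordinates in $J$, simulate the others from class 0, and run the given strategy on the result. The error of this procedure for the pair $(0,1)$ equals that of the strategy for the pair $(0,1')$. This proves a).

b) In Example 2, as $A\to\infty$, the probability of $|X_i|\ge A$ is $(\frac12+o(1))A^{-p}$ under class 0 and $(\Pr(Z_i\ge-1)+o(1))A^{-p}$ under class 1. Hence $h(A)\ge cA^{-p}$ and $\Delta\ge cA^{2-p}$. By Corollary 1, $e_{\rm ad}(m)\le0.01$ for $A=(m/C)^{1/(p-2)}$ and $N$ large.

Let $P$ be a fixed orthogonal projector of rank at most $M$. Given $\xi$, the Kullback–Leibler divergence between the two laws of $PX$ is $\frac12\|P\xi\|^2$. By convexity, the unconditional divergence is at most $\frac12MA^{-p}$. Pinsker's inequality gives $e_{\rm fix}(M)\ge\frac12-\frac14\sqrt{MA^{-p}}$. □

## VIII. The Effort Spent on One Coordinate

### A. Preliminaries

From now on $X$ has one fixed law of the form (1), and $\pi_i$ is the law of $S_i$. Put $R=2\kappa$, so that $\pi_i([-R,R])\ge1/2$.

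By conditioning on the seed, we may take the strategy to be deterministic. We may also assume that $m\le N$ and that the $g_k$ are orthonormal. Indeed, we can orthonormalize them and replace redundant vectors by new ones, which can only increase the left side of (3).

Let $G=G(T)$ be the matrix with rows $g_k$, and put
$$P=G^{\mathsf T}G,\qquad \ell_i=P_{ii},\qquad \zeta=PZ,\qquad \omega_i=\zeta_i/\sqrt{\ell_i},$$
with $\omega_i=0$ if $\ell_i=0$. Then
$$\sum_i\ell_i=m,\qquad\sum_jP_{ij}^2=\ell_i,\qquad|P_{ij}|\le\sqrt{\ell_i\ell_j}. \tag{8}$$

Given $S$, each $\langle g_k,Z\rangle$ is standard normal and independent of the preceding ones. Given $(T,S)$, the law of $Z$ is $\mathcal N(\zeta,\mathrm{Id}-P)$. Both facts follow by induction from rotation invariance.

The density of $T$ given $S$ is thus $(2\pi)^{-m/2}\exp(-\frac12\|T-G(T)S\|^2)$. With $T$ held fixed, replacing $S_i$ by $s$ multiplies it by
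$$\Lambda_i(s):=\exp\big((s-S_i)\zeta_i-\tfrac12\ell_i(s-S_i)^2\big). \tag{9}$$
For $i\neq j$, replacing $(S_i,S_j)$ by $(s,s')$ multiplies it by
$$\Lambda_i(s)\Lambda_j(s')\exp\big(-P_{ij}(s-S_i)(s'-S_j)\big). \tag{10}$$

We also need a continuous-time description of coordinate $i$. Complete the $g_k$ to an orthonormal basis that depends only on $T$. Interpolate the partial sums of the $\langle g_k,Z\rangle$ by independent Brownian bridges. Given $S$, this yields a Brownian motion $W$ on $[0,N]$.

The martingale $\int_0^t(g_{\lceil r\rceil})_i\,dW_r$ has quadratic variation $\ell_i$ at time $m$ and $1$ at time $N$. By the Dambis–Dubins–Schwarz theorem [18, Ch. V], a continuous martingale starting at zero is a Brownian motion run on the clock of its quadratic variation. We obtain a Brownian motion $B$, in a filtration where $S$ is known at time zero, such that
$$\ell_i\text{ is a stopping time},\qquad B_{\ell_i}=\zeta_i,\qquad B_1=Z_i. \tag{11}$$

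### B. Two Estimates

The first estimate is a self-normalized bound, in the spirit of [20].

**Lemma 1:**
$$\mathbb E\Big[\ell_ie^{\omega_i^2/4}+\int_0^{\ell_i}e^{B_r^2/(4r)}dr\ \Big|\ S\Big]\le C\,\mathbb E[\ell_i\mid S].$$

*Proof:* Let $\Theta(r,b)=re^{b^2/(4r)}$ and $x=b/\sqrt r$. Then
$$\big(\partial_r+\tfrac12\partial_b^2\big)\Theta=\Big(\frac54-\frac{x^2}8\Big)e^{x^2/4}\le C-e^{x^2/4}.$$
Apply Itô's formula to $\Theta(r+\eta,B_r)$, with $\eta>0$, up to time $\ell_i$. Localize and take expectations. Fatou's lemma removes the localization and allows $\eta\to0$. □

Call a nonnegative function $w$ of a real random variable $V$ *tame* if
$$\mathbb E[w(V);\ \bar V\ge t]\le Ct^{-2}\qquad\text{for all }t\ge1 .$$
The second estimate limits how well a strategy can direct its effort toward large coordinates.

**Lemma 2:** Let $V$ be $X_i$ or $S_i$, and let $w(V)$ be tame. Then
$$\mathbb E\big[w(V)\big(\ell_i+\mathbf 1\{\ell_i\bar V^2>1\}\big)\big]\le C\,\mathbb E\ell_i .$$

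*Proof:* Write $\ell=\ell_i$. Choose $|s_0|\le R$ such that $\mathbb E_*\ell\le2\mathbb E\ell$, where $\mathbb E_*$ is the expectation given $S_i=s_0$. Put
$$\rho(r)=\mathbb E_*\big[e^{B_r^2/(4r)};\ \ell>r\big].$$
By Lemma 1, $\int_0^1\rho\le C\mathbb E\ell$. We claim that, for almost every $v$,
$$\Pr(\ell>r\mid V=v)\le C\rho(r)\qquad\text{if }0<r\le1/(2\bar v^2). \tag{12}$$

Let $d=v-s_0$. If $V=S_i$, then (9), (11) and optional stopping show that the left side equals $\mathbb E_*[e^{dB_r-d^2r/2};\ \ell>r]$.

If $V=X_i$, note that $\ell$ is a function of $X$, so it is independent of $S_i$ given $X_i$. We may therefore condition on $S_i=s_0$ and $B_1=d$. By the Markov property, the left side equals
$$\mathbb E_*\Big[\frac1{\sqrt{1-r}}\exp\Big(\frac{2dB_r-B_r^2-rd^2}{2(1-r)}\Big);\ \ell>r\Big].$$

In both cases the integrand is at most $\sqrt2e^{2|dB_r|}$. Since $|d|\sqrt r\le1+R$, this is at most $Ce^{B_r^2/(4r)}$, which proves (12).

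Let $r_n=4^{-n}/8$. When $2^n\le\bar v<2^{n+1}$, we have $r_n\le1/(2\bar v^2)$ and
$$\ell+\mathbf 1\{\ell\bar v^2>1\}\le\min(\ell,r_n)+2\cdot\mathbf 1\{\ell>r_n\}.$$
By (12) and the monotonicity of tail probabilities, the conditional expectation of the right side is at most
$$C\int_0^1\rho+C4^n\int_{r_{n+1}}^{r_n}\rho .$$
Multiply by $\mathbb E[w(V);\ 2^n\le\bar V<2^{n+1}]\le C4^{-n}$ and sum over $n\geq 0$. The intervals $(r_{n+1},r_n)$ are disjoint, so the total is at most $C\int_0^1\rho$. □

## IX. Pairs of Coordinates

### A. Functions of the Signal

Given $T$, the variables $S_i$ may be strongly dependent. We avoid their joint posterior by changing one or two coordinates at a time. This device is analogous to the Mecke formula for point processes [21].

**Lemma 3:** Let $u_i=u_i(S_i)$ be centered, with $u_i^2$ tame, and let $u=(u_i)_i$.

a) $\mathbb E\|Pu\|^2\le Cm$.

b) If also $\mathbb E[S_iu_i]=0$ for all $i$, then $\mathbb E(\mathbb E[\sum_iu_i\mid T])^2\le Cm$.

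*Proof:* *1) A substitute for $u_i$.* Define
$$b_i=\frac{\mathbf 1\{|S_i|\le R\}}{\pi_i([-R,R])},\qquad k_i(s)=\mathbf 1\{\ell_i\bar s^2\le1\},$$
and the random signed measure
$$\nu_i(ds)=b_i\,u_i(s)k_i(s)\Lambda_i(s)\,\pi_i(ds).$$
Put
$$A_i=u_i(S_i)k_i(S_i),\qquad A_i'=\nu_i(\mathbb R),\qquad\psi_i=u_i+A_i'-A_i .$$

Let $W$ be a function of $T$ and $(S_j)_{j\ne i}$. By (9), and because $b_i$ integrates to 1 against $\pi_i$,
$$\mathbb E[WA_i']=\mathbb E[WA_i]. \tag{13}$$
In particular, $\mathbb E[\psi_i\mid T]=\mathbb E[u_i\mid T]$. Step 2 shows that all these variables are square integrable, so (13) applies to square integrable $W$.

Now let $i\ne j$, and let $W$ be a bounded function of $T$. Expanding the product and using (13) gives
$$\mathbb E[W(\psi_i\psi_j-u_iu_j)]=\mathbb E[WA_i'A_j']-\mathbb E[WA_iA_j].$$
In the last term, change both coordinates by means of (10). We obtain the exact identity
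$$\mathbb E[W(\psi_i\psi_j-u_iu_j)]=\mathbb E[W\Gamma_{ij}], \tag{14}$$
where
$$\Gamma_{ij}:=\iint\big(1-e^{-P_{ij}(s-S_i)(s'-S_j)}\big)\,\nu_i(ds)\nu_j(ds').$$

*2) Bounds for one coordinate.* By Cauchy–Schwarz on dyadic shells, and since $p>2$,
$$\int|u_i(s)|\bar s^2\,\pi_i(ds)\le C\sum_{n\ge0}4^n\,2^{-n}\,2^{-np/2}\le C. \tag{15}$$

Suppose that $|S_i|\le R$. If $k_i(s)=1$, the number $z=\sqrt{\ell_i}(s-S_i)$ satisfies
$$|z|\le(1+R)\sqrt{\ell_i}\,\bar s\le1+R,$$
and $\Lambda_i(s)=e^{z\omega_i-z^2/2}$. If $k_i(s)=0$, then $\sqrt{\ell_i}\,\bar s>1$. With $E_i=e^{\omega_i^2/8}$, we have in both cases
$$k_i(s)\Lambda_i(s)\le CE_i,\qquad|k_i(s)\Lambda_i(s)-1|\le C\sqrt{\ell_i}\,\bar s\,E_i. \tag{16}$$

Define
$$c_i=\int(s-S_i)\,\nu_i(ds),\qquad d_i=\int\bar s^2\,|\nu_i|(ds).$$
By (15) and (16), $d_i\le CE_i$. Since $u_i$ is centered, we may replace $k_i\Lambda_i$ by $k_i\Lambda_i-1$ in $A_i'$, which gives $|A_i'|\le C\sqrt{\ell_i}E_i$. Under the hypothesis of b), the same replacement is allowed in $c_i$, and $|c_i|\le C\sqrt{\ell_i}E_i$.

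Since $\psi_i=u_i\mathbf 1\{\ell_i\bar S_i^2>1\}+A_i'$, Lemmas 1 and 2 yield
$$\sum_i\mathbb E\big[\psi_i^2+\ell_id_i^2+\ell_iu_i^2\big]\le Cm. \tag{17}$$
In case b), they also yield $\sum_i\mathbb Ec_i^2\le Cm$.

*3) Summation over pairs.* By (8), the exponent in $\Gamma_{ij}$ has modulus at most $(1+R)^2$ on the supports of the two measures. Taylor's formula gives
$$|\Gamma_{ij}|\le C|P_{ij}|d_id_j,\qquad|\Gamma_{ij}-P_{ij}c_ic_j|\le CP_{ij}^2d_id_j .$$
Moreover, by (8) and because $P$ is an orthogonal projector,
$$\sum_{i,j}P_{ij}^2d_id_j\le\sum_i\ell_id_i^2,\qquad\sum_{i\ne j}P_{ij}x_ix_j\le\|x\|^2\quad(x\in\mathbb R^N).$$

For a), use (14) with $W=P_{ij}$:
$$\mathbb E\|Pu\|^2=\sum_i\mathbb E\ell_iu_i^2+\sum_{i\ne j}\mathbb E\big[P_{ij}(\psi_i\psi_j-\Gamma_{ij})\big]\le\sum_i\mathbb E\big[\ell_iu_i^2+\psi_i^2+C\ell_id_i^2\big].$$

For b), use (14) with $W=1$, together with $\mathbb Eu_iu_j=0$:
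$$\mathbb E\Big(\sum_i\psi_i\Big)^2=\sum_i\mathbb E\psi_i^2+\sum_{i\ne j}\mathbb E\Gamma_{ij}\le\sum_i\mathbb E\big[\psi_i^2+c_i^2+C\ell_id_i^2\big].$$

Both right sides are at most $Cm$. Since $\mathbb E[\psi_i\mid T]=\mathbb E[u_i\mid T]$, Jensen's inequality completes the proof of b). □

### B. Functions of the Noise

Let $\mathsf H_k$ be the orthonormal Hermite polynomials. We use three classical facts (see, e.g., [19]). First, $\mathbb E\,\mathsf H_k(U)\mathsf H_l(U')=\mathbf 1\{k=l\}\varrho^k$ for jointly normal standard variables with correlation $\varrho$. Second, for $a^2+b^2=1$,
$$\mathsf H_k(ax+by)=\sum_{l=0}^k\binom kl^{1/2}a^{k-l}b^l\,\mathsf H_{k-l}(x)\mathsf H_l(y).$$
Third, Mehler's formula gives $\sum_k3^{-k}\mathsf H_k(x)^2=\sqrt{9/8}\;e^{x^2/4}$.

**Lemma 4:** Let $\varphi_i=\varphi_i(X_i)$, with $\varphi_i^2$ tame. Then $v_i(S_i):=\mathbb E[\varphi_i^2\mid S_i]$ is tame. Moreover, the variables
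$$\chi_i:=\varphi_i-\mathbb E[\varphi_i\mid S_i]-\mathbb E[Z_i\varphi_i\mid S_i]\,Z_i$$
satisfy $\mathbb E(\mathbb E[\sum_i\chi_i\mid T,S])^2\le Cm$.

*Proof:* *1) Tameness.* It suffices to consider $t>4$. Let $\gamma$ be the standard normal density. The density of $X_i$ at $x$ is at least $\frac12\gamma(|x|+R)$. Thus, for $|x|<t/4$,
$$\Pr(|S_i|\ge t\mid X_i=x)\le\frac{2\gamma(3t/4)}{\gamma(t/4+R)}\le Ct^{-2}.$$
Splitting according to whether $|X_i|\ge t/4$ gives $\mathbb E[\varphi_i^2;\ \bar S_i\ge t]\le Ct^{-2}$.

*2) A refined strategy.* Call $i$ *heavy* if $\ell_i>1/4$, and *light* otherwise. There are at most $4m$ heavy indices. Extend the strategy by reading the heavy coordinates, and pad it to $\min(5m,N)$ orthonormal measurements chosen from $T$.

Its projector $P'$ is a function of $T$. The diagonal entries $\ell_i'=P'_{ii}$ satisfy $\ell_i'\ge\ell_i$ and $\sum_i\ell_i'\le5m$, and $\ell_i'=1$ for heavy $i$. Lemma 2 applies to the extended strategy as well. Below we continue to condition on the original transcript $T$.

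*3) The conditional variance.* Let $e_i$ be the coordinate vectors. If $\ell_i<1$, put
$$w_i=\frac{(\mathrm{Id}-P)e_i}{\sqrt{1-\ell_i}},\qquad U_i=\frac{Z_i-\zeta_i}{\sqrt{1-\ell_i}} .$$
Given $(T,S)$, the $U_i$ are jointly normal and standard, with correlations $\langle w_i,w_j\rangle$. Expand $\chi_i=\sum_{k\ge0}\alpha_{ik}\mathsf H_k(U_i)$ conditionally on $(T,S)$. If $\ell_i=1$, set $w_i=0$, $\alpha_{i0}=\chi_i$ and $\alpha_{ik}=0$ for $k\ge1$. Then
$$\operatorname{Var}\Big(\sum_i\chi_i\ \Big|\ T,S\Big)=\sum_{k\ge1}\Big\|\sum_i\alpha_{ik}w_i^{\otimes k}\Big\|^2 .$$

Fix $k\ge2$, and apply $\mathrm{Id}-P'$ to the first tensor factor. This does not increase the norm, and it removes the heavy terms. The projected light tensors have a Gram matrix with diagonal entries $(1-\ell_i')/(1-\ell_i)\ge1-\ell_i'$. Its off-diagonal entries have modulus at most
$$(4/3)^2\,|P'_{ij}|\,|P_{ij}|\le (P'_{ij})^2+P_{ij}^2 .$$
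By (8), these sum to at most $2\ell_i'$ in row $i$. Consequently
$$\Big\|\sum_i\alpha_{ik}w_i^{\otimes k}\Big\|^2\ge\sum_i(1-3\ell_i')\alpha_{ik}^2 .$$
The sum on the right may run over all $i$, because the heavy terms are nonpositive.

The $\chi_i$ are independent and centered, and $\mathbb E[\chi_i^2\mid T,S]=\sum_k\alpha_{ik}^2$. Subtracting the mean conditional variance from the total variance gives
$$\mathbb E\Big(\mathbb E\Big[\sum_i\chi_i\ \Big|\ T,S\Big]\Big)^2\le\sum_i\mathbb E\big[(\alpha_{i0}^2+\alpha_{i1}^2)\mathbf 1\{i\text{ light}\}+3\ell_i'\chi_i^2\big]. \tag{18}$$

*4) The two remaining terms.* Given $S_i$, write $\chi_i=\sum_{k\ge2}\beta_k\mathsf H_k(Z_i)$, where $\sum_k\beta_k^2\le v_i(S_i)$. For light $i$, we have $Z_i=\sqrt{\ell_i}\,\omega_i+\sqrt{1-\ell_i}\,U_i$, so
$$\alpha_{i0}=\sum_{k\ge2}\beta_k\ell_i^{k/2}\mathsf H_k(\omega_i),\qquad\alpha_{i1}=\sqrt{1-\ell_i}\sum_{k\ge2}\beta_k\sqrt k\,\ell_i^{(k-1)/2}\mathsf H_{k-1}(\omega_i).$$
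By Cauchy–Schwarz, $\ell_i\le1/4$ and Mehler's formula,
$$\alpha_{i0}^2+\alpha_{i1}^2\le v_i(S_i)\sum_{k\ge1}(k+2)\ell_i^k\mathsf H_k(\omega_i)^2\le Cv_i(S_i)\,\ell_ie^{\omega_i^2/4}.$$
Lemma 1, followed by Lemma 2, bounds the expectation of the right side by $C\mathbb E\ell_i$.

Finally, $\chi_i^2\le3\varphi_i^2+3v_i(S_i)(1+Z_i^2)$. By (11) for the extended strategy,
$$\mathbb E[\ell_i'Z_i^2\mid S]=\mathbb E\big[\ell_i'(B_{\ell_i'}^2+1-\ell_i')\mid S\big]\le2\,\mathbb E[\ell_i'\mid S].$$
Lemma 2 now gives $\mathbb E\ell_i'\chi_i^2\le C\mathbb E\ell_i'$. Summing over $i$ in (18) proves the lemma. □

## X. Proof of Theorem 3

*1) Tame functions with no linear part.* Suppose first that every $\varphi_i^2$ is tame and that $\mathbb E\varphi_i=\mathbb EX_i\varphi_i=0$. We prove that
$$\mathbb E\big(\mathbb E[\Phi\mid T]\big)^2\le Cm. \tag{19}$$

Multiply $X$ by $\sqrt2$, split its noise into two independent standard Gaussian vectors, and absorb one of them into the signal. This changes only the constants. We may therefore assume that $S_i=S_i^\circ+Z_i'$, where $Z_i'$ is standard normal and independent of $(S_i^\circ,Z_i)$.

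Put
$$\mu_i=\mathbb EZ_i\varphi_i,\qquad a_i=\mathbb E[Z_i\varphi_i\mid S_i]-\mu_i,\qquad u_i=\mathbb E[\varphi_i\mid S_i]+\mu_i\mathbb E[Z_i'\mid S_i].$$
With $\chi_i$ as in Lemma 4,
$$\varphi_i=u_i+a_iZ_i+\chi_i+\mu_i\big(Z_i-\mathbb E[Z_i'\mid S_i]\big). \tag{20}$$
Given $X$, the last term has mean $\mu_i\mathbb E[Z_i-Z_i'\mid X_i]=0$. It therefore contributes nothing to $\mathbb E[\Phi\mid T]$.

The functions $a_i$ and $u_i$ are centered, and
$$\mathbb ES_iu_i=\mathbb ES_i\varphi_i+\mu_i=\mathbb EX_i\varphi_i=0 .$$
Their squares are tame. This follows from the tameness of $v_i$, from $|\mu_i|\le C$, and from the bound, valid for $t>1$,
$$\mathbb E[(Z_i')^2;\ \bar S_i\ge t]\le\mathbb E[(Z_i')^2;\ |Z_i'|\ge t/2]+\Pr(|S_i^\circ|\ge t/2)\le Ct^{-2}.$$

Lemma 3-b) handles $\sum_iu_i$. Lemma 4 and Jensen's inequality handle $\sum_i\chi_i$. For the remaining term, with $a=(a_i)_i$,
$$\mathbb E\Big[\sum_ia_iZ_i\ \Big|\ T,S\Big]=\sum_{k=1}^m\langle a,g_k\rangle\langle g_k,Z\rangle .$$
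Given $S$, this is a sum of martingale differences. Its second moment is $\mathbb E\|Pa\|^2$, which is at most $Cm$ by Lemma 3-a). This proves (19).

*2) Choice of thresholds.* Return to general $\varphi_i$ and the original normalization. We may assume $K_\varphi>0$. Put
$$\lambda=2K_\varphi/m,\qquad\mathcal E_i(t)=\mathbb E[\varphi_i^2;\ \bar X_i\ge t].$$
Let $t_i$ be the least $t\in\{1,2,4,\dots\}$ with $\mathcal E_i(t)>\lambda t^{-2}$, and let $t_i=\infty$ if there is none.

We have $\sum_it_i^{-2}\le m$. Otherwise some subfamily of the finite $t_i$ would have $\sum t_i^{-2}\in[m/2,m]$. On that subfamily, $\sum\mathcal E_i(t_i)>\lambda m/2=K_\varphi$, contradicting the definition of $K_\varphi$. It follows that
$$\sum_i\mathcal E_i(t_i)\le K_\varphi. \tag{21}$$
Let $\varphi_i^-=\varphi_i\mathbf 1\{\bar X_i<t_i\}$. By the minimality of $t_i$, the function $(\varphi_i^-)^2/\lambda$ is tame.

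*3) Removing the linear part.* Let $\eta_i=\max(-1,\min(1,X_i))$. Since $\mathbb E[\eta_i\mid S_i]$ increases with $S_i$, we have $\operatorname{Cov}(\eta_i,S_i)\ge0$. Gaussian integration by parts then gives
$$\operatorname{Cov}(\eta_i,X_i)\ge\mathbb E\eta_iZ_i=\Pr(|X_i|<1)\ge c .$$
Define
$$\tau_i=\frac{\operatorname{Cov}(\varphi_i^-,X_i)}{\operatorname{Cov}(\eta_i,X_i)},\qquad\varphi_i^\circ=\varphi_i^--\mathbb E\varphi_i^--\tau_i(\eta_i-\mathbb E\eta_i).$$
The function $\varphi_i^\circ$ is orthogonal to $1$ and to $X_i$. Since $|\tau_i|+|\mathbb E\varphi_i^-|\le C\sqrt\lambda$ and $\eta_i$ is bounded, $(\varphi_i^\circ)^2/\lambda$ is tame. By (19),
$$\mathbb E\Big(\mathbb E\Big[\sum_i\varphi_i^\circ\ \Big|\ T\Big]\Big)^2\le C\lambda m\le CK_\varphi .$$

Cauchy–Schwarz also gives $\tau_i^2\le C\big((\mathbb EX_i\varphi_i)^2+\mathcal E_i(t_i)\big)$. The differences $\varphi_i-\varphi_i^\circ$ are independent and centered. Hence, by (21),
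$$\mathbb E\Big(\sum_i(\varphi_i-\varphi_i^\circ)\Big)^2\le2\sum_i\big(\mathcal E_i(t_i)+\tau_i^2\big)\le C\Big(K_\varphi+\sum_i(\mathbb EX_i\varphi_i)^2\Big).$$
Conditioning on $T$ does not increase this second moment. Combining the last two bounds proves (3). □

## References

[1] R. Gribonval, "From projection pursuit and CART to adaptive discriminant analysis?," *IEEE Trans. Neural Netw.*, vol. 16, no. 3, 2005.

[2] R. A. DeVore, "Nonlinear approximation," *Acta Numerica*, vol. 7, pp. 51–150, 1998.

[3] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, pp. 425–455, 1994.

[4] M. S. Crouse, R. D. Nowak, and R. G. Baraniuk, "Wavelet-based statistical signal processing using hidden Markov models," *IEEE Trans. Signal Process.*, vol. 46, pp. 886–902, 1998.

[5] B. Chen and J. Kortje, "Divergence maximizing linear projection for supervised dimension reduction," arXiv:2408.05827, 2024.

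[6] H. Reboredo, F. Renna, R. Calderbank, and M. R. D. Rodrigues, "Bounds on the number of measurements for reliable compressive classification," arXiv:1607.02801, 2016.

[7] J. M. Duarte-Carvajalino, G. Yu, L. Carin, and G. Sapiro, "Task-driven adaptive statistical compressive sensing of Gaussian mixture models," arXiv:1201.5404, 2012.

[8] A. Enttsel, M. Rousselot, and V. Corlay, "Classification-oriented adaptive sensing via posterior sampling," arXiv:2609.21812, 2026.

[9] P. Indyk, E. Price, and D. P. Woodruff, "On the power of adaptivity in sparse recovery," in *Proc. FOCS*, 2011.

[10] E. Arias-Castro, E. J. Candès, and M. A. Davenport, "On the fundamental limits of adaptive sensing," arXiv:1111.4646, 2011.

[11] E. Price and D. P. Woodruff, "Lower bounds for adaptive sparse recovery," arXiv:1205.3518, 2012.

[12] E. Arias-Castro, "Detecting a vector based on linear measurements," arXiv:1112.6235, 2011.

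[13] R. J. Kunsch, E. Novak, and M. Wnuk, "Randomized approximation of summable sequences – adaptive and non-adaptive," arXiv:2308.01705, 2023.

[14] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," in *Proc. ICALP*, 2002.

[15] J. Haupt, R. Castro, and R. Nowak, "Distilled sensing: Adaptive sampling for sparse detection and estimation," arXiv:1001.5311, 2010.

[16] R. O'Donnell and R. Servedio, "Learning monotone decision trees in polynomial time," *SIAM J. Comput.*, vol. 37, no. 3, pp. 827–844, 2007.

[17] E. Blais, L.-Y. Tan, and A. Wan, "An inequality for the Fourier spectrum of parity decision trees," arXiv:1506.01055, 2015.

[18] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Berlin: Springer, 1999.

[19] S. Janson, *Gaussian Hilbert Spaces*. Cambridge, U.K.: Cambridge Univ. Press, 1997.

[20] V. H. de la Peña, T. L. Lai, and Q.-M. Shao, *Self-Normalized Processes*. Berlin: Springer, 2009.

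[21] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge, U.K.: Cambridge Univ. Press, 2017.
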